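\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Biased Layered Ohmic Membrane Can Approximate Any Gating Kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Galinsky and Frank proposed the charge continuity equation, with a
potential-dependent conductivity, as a replacement for the Hodgkin--Huxley
model. We prove that if the conductivity may differ from layer to layer, this
equation contains the Hodgkin--Huxley model, and every other smooth
finite-dimensional gating model, as a limit. A positive scalar conductivity
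without memory is enough, so the medium is passive, isotropic and reciprocal.

Given gating equations, a tolerance, a compact range of positive voltages and
a H\"older bound on the voltage protocols, we construct one finite stack of
homogeneous layers. From an open set of initial states, its conduction current
minus a constant bias obeys the gating equations within the tolerance, for as
long as the gating variables stay in a prescribed ball. For Hodgkin--Huxley
gates the approximation is uniform over all such protocols and all time. The
gating variables are the logarithmic amplitudes of fast charge oscillations
inside the membrane.

With both walls at fixed potentials, the full axisymmetric field equation
approximates smooth, spatially periodic solutions of the Hodgkin--Huxley cable
equations on any prescribed finite time interval. In its long wave limit, any
exponentially stable pulse can be approximated for all time, up to
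translation. We also show that a homogeneous membrane has no memory at its
terminals, and that no stack reproduces the sodium current exactly.
\end{abstract}

\maketitle

\section{Introduction}

The Hodgkin--Huxley (HH) model \cite{HH} rests on the observation that the
current through a clamped membrane depends on the history of the voltage. The
model stores this history in gating variables $w$, with equations of the form
\begin{equation}\label{eq:gate}
J=g(V,w),\qquad \dot w=f(V,w),\qquad w\in\R^m .
\end{equation}
Coupling these equations to a cable produces the action potential. The
functions $f$ and $g$ are supplied by experiment.

Galinsky and Frank \cite{GF}, building on their theory of brain waves
\cite{GF20}, proposed to do without gating variables. They keep only the
quasi-static Maxwell equations and an instantaneous Ohm's law whose
conductivity depends on the local potential. For an asymmetric conductivity
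tensor they formally obtain a spiking amplitude equation, and they recover the
passive cable equation as a special case. They also suggest that electric
waves in the membrane may be the cause of gating. Their analysis does not
address the clamp currents on which Eq.~\eqref{eq:gate} is based. This leaves
the relation between the two theories open. Which history-dependent currents
can a medium without memory produce, and are the sodium and potassium currents
among them?

We show that, up to a constant bias current and an arbitrarily small error,
such a medium can produce all currents of the form \eqref{eq:gate}. The one
change to the constitutive law of Ref.~\cite{GF} is that the membrane consists
of finitely many homogeneous layers. No anisotropy, asymmetry or negative
conductivity is needed. Theorem~\ref{th:main} gives the result for bounded
ranges of voltages and states and for protocols with a given H\"older bound,
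with no restriction on the duration. Theorems~\ref{th:field} and
\ref{th:stable} turn it into action potentials. The first treats the full
field equation on finite time intervals, and the second treats its long wave
limit for all time. Theorem~\ref{th:limits} shows that the layers and the
small error cannot be dispensed with.

Several earlier results are related. Spiking of HH type has been obtained from
ion transport in fluidic channels \cite{Robin,Kamsma}. There the memory lies
in the ionic state of the electrolyte, and the transport process dictates the
kinetics. Boyd and Chua \cite{BC} approximated all fading memory operators
uniformly in time, and Funahashi and Nakamura \cite{FN} approximated arbitrary
flows by recurrent networks. Both allow unrestricted signed connections,
whereas our layers are passive, lie in series, and carry a single common
current. Realizing arbitrary dynamics inside one physical equation is the
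theme of Refs.~\cite{FP,Pol,Tao}. Of these, the nonlocal one-dimensional
equation of Fiedler and Pol\'a\v{c}ik \cite{FP} is closest in structure to
ours. We use the Kirchhoff transform, the density of ridge functions
\cite{Pinkus} and the method of averaging \cite{BM}. Polynomials with positive
coefficients play a role like the one they have in RC network synthesis
\cite{FG}.

\section{Theory}

We first reduce the field equation in a layered membrane, without
approximation, to equations for the interface potentials. A linear analysis
shows that such a membrane can support any number of nearly undamped
oscillations. Nonlinear layers then make the growth rates of these
oscillations prescribed functions of their amplitudes and of the voltage. This
gives the gating equations. Finally we add one highly conducting layer to
obtain propagation.

\subsection{The charge continuity equation}

As in Ref.~\cite{GF}, the membrane is the shell $1<r<1+\bar\delta$ between two
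perfect conductors. The permittivity is constant, the potential is measured
from the inner wall, and
\begin{equation}\label{eq:field}
\partial_t\nabla^2\phi=-\nabla\cdot(\Sigma\nabla\phi).
\end{equation}
Put $x=X\ln r/\ln(1+\bar\delta)\in[0,X]$. The constant $X$ only fixes the unit
of current, or equivalently the area of the patch whose current is measured.
For scalar $\Sigma$ and axisymmetric $\phi$, Eq.~\eqref{eq:field} becomes
\begin{equation}\label{eq:xz}
\partial_x(\phi_{xt}+\Sigma\phi_x)+\rho\,\partial_z(\phi_{zt}+\Sigma\phi_z)=0,
\qquad \rho(x)=\big(r\ln(1+\bar\delta)/X\big)^2 .
\end{equation}

A \emph{stack} is a partition $0=x_0<\dots<x_N=X$ with $\Sigma=K_j'(\phi)$ in
the $j$th layer. Each $K_j'$ is smooth, strictly positive, and constant for
large $|\phi|$. The Joule heat $\Sigma|\nabla\phi|^2$ is therefore nonnegative
at every point. For fixed wall potentials and $z$-periodic data, inverting the
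Dirichlet Laplacian turns Eq.~\eqref{eq:field} into an ordinary differential
equation in $W^{1,p}$, $p>2$, of the $(x,z)$ strip. Its right side is locally
Lipschitz and grows at most linearly, so solutions are unique and global.

\subsection{The layered membrane under voltage clamp}

Let $\phi$ be independent of $z$, with $\phi(0,t)=0$ and $\phi(X,t)=V(t)$. The
total current $I=\phi_{xt}+\Sigma\phi_x$ is then independent of $x$. Write
$\phi_j=\phi(x_j,t)$ and $h_j=x_j-x_{j-1}$. Integration over a layer gives
\begin{equation}\label{eq:stack}
\dot\phi_j+K_j(\phi_j)=\dot\phi_{j-1}+K_j(\phi_{j-1})+h_jI ,
\end{equation}
and summation gives
\begin{equation}\label{eq:IJ}
I=C\dot V+J,\qquad C=1/X,\qquad
J=C\sum_j\big(K_j(\phi_j)-K_j(\phi_{j-1})\big).
\end{equation}
Here $C$ is the capacitance and $J$ is the conduction current. The variables
$\phi_j-Cx_jV$ satisfy a closed, globally Lipschitz system that contains $V$
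but not $\dot V$. Inside a layer, $\phi$ is recovered from the fact that
$\phi_t+K_j(\phi)$ is affine in $x$. We call
$\bm\phi=(\phi_1,\dots,\phi_N)$ the \emph{state}.

A \emph{protocol} is a $C^1$ function $V:[0,T]\to[V_-,V_+]$ with
$|V(t)-V(t')|\le\Lambda|t-t'|^{1/2}$. We measure the error in a differential
equation by
\[
\wn{e}=\sup\Big\{\Big|\int_{t'}^{t}e\,\Big| :\ 0\le t'\le t\le T,\ t-t'\le1\Big\}.
\]

\begin{theorem}\label{th:main}
Let $f,g$ be smooth, let $0<V_-<V_+$, and let $\Lambda,R,\eta>0$. There are a
stack with $C\le\eta$, constants $I_0>1$ and $\kappa>0$, a smooth readout
$\mathcal W:\R^N\to\R^m$, and a smooth family of prepared states
$\Pi(V^0,w^0)$, for $V^0\in[V_-,V_+]$ and $|w^0|\le R$, with the following
properties. The state $\Pi(V^0,w^0)$ has voltage $V^0$ and readout $w^0$. Let
$V$ be a protocol of any duration $T$, let $\bm\phi(0)$ be within $\kappa$ of
$\Pi(V(0),w^0)$, and put $w=\mathcal W(\bm\phi)$. If $|w|\le R$ on $[0,T]$,
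then
\begin{equation}\label{eq:main}
\sup_{[0,T]}|J-I_0-g(V,w)|\le\eta,\qquad \wn{\dot w-f(V,w)}\le\eta .
\end{equation}
\end{theorem}

No stability is assumed of $f$, which may be multistable or chaotic. For HH
gates the conclusion can be stated without the readout.

\begin{corollary}\label{cor:HH}
Let $f_k=(w_k^\infty(V)-w_k)/\tau_k(V)$, with smooth $w_k^\infty\in[0,1]$ and
$\tau_k>0$. The stack can be chosen so that, for every protocol, every
$w^0\in[0,1]^m$ and every initial state within $\kappa$ of $\Pi(V(0),w^0)$,
\[
|J(t)-I_0-g(V(t),w^*(t))|\le\eta\qquad\text{for all }t,
\]
where $w^*$ is the exact solution of $\dot w^*=f(V,w^*)$, $w^*(0)=w^0$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $R=\sqrt m+1$ and a small tolerance $\eta_0$.
Decrease $\kappa$ so that $|w(0)-w^0|\le\eta_0$. While $|w|\le R$, the filter
estimate \eqref{eq:filter} gives $|w-w^*|\le c\eta_0$, with $c$ independent of
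the stack and of $T$. Since $w^*$ stays in $[0,1]^m$, $|w|$ never reaches $R$.
The first inequality in \eqref{eq:main} finishes the proof.
\end{proof}

The next three subsections prove Theorem~\ref{th:main}.

\subsection{Linear analysis}

A \emph{ladder} is a system
\begin{equation}\label{eq:ladder}
\dot u_j+a_j(u_j)=\dot u_{j-1}+b_j(u_{j-1})+h_jI,\qquad u_0=0,\quad u_N=U(t),
\end{equation}
where $h_j>0$ and $a_j,b_j$ are smooth with positive bounded derivatives. As
for a stack, $I=C\dot U+J$ with $1/C=\sum h_j$. Both $J$ and the time
derivatives of $u_j-C(h_1+\dots+h_j)U$ are smooth functions of the state. A
ladder differs from a stack in that $a_j$ and $b_j$ are unrelated. The bias
current will remove this difference in Sec.~\ref{sec:finish}.

Let $D=\epsilon\,d/dt$. Writing \eqref{eq:ladder} with $D$ in place of $d/dt$
only rescales $a_j,b_j,h_j$ by $\epsilon$. Fix $q\ge1$ and represent the
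current as
\begin{equation}\label{eq:y}
I=(D+1)^{q+1}y,\qquad Y=(y,Dy,\dots,D^qy).
\end{equation}
For polynomials of degree at most $q$, write $p\prec\tilde p$ if all $q+1$
coefficients of $\tilde p-p$ are strictly positive.

\begin{lemma}\label{lem:lin}
Let $p\succ0$. There is a sequence of layers with linear $a_j,b_j$ that has
the following property. Let $u$ be its entry potential, and let its other
potentials start from certain linear functions of $(u(0),Y(0))$. Then its exit
potential is exactly $u+p(D)y$, and all its potentials are bounded by a
constant times $\sup(|u|+|Y|)$. For fixed $u$ and $y$, a change of size
$\kappa$ in the initial values changes the potentials and their first
derivatives by $O(\kappa)$, uniformly in time.
\end{lemma}

\begin{proof}
Take $\theta_0,\dots,\theta_q>0$ and positive $\beta_1,\dots,\beta_q\ne1$. A
\emph{block} has potentials $u=v_q,\dots,v_0,\tilde v_0,\dots,\tilde v_q$, in
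this order, and the $2q+1$ layers
\begin{align*}
(D+\beta_k)v_{k-1}&=(D+1)v_k+\tfrac12\theta_kI, && k=q,\dots,1,\\
(D+1)\tilde v_0&=(D+1)v_0+\theta_0I,\\
(D+1)\tilde v_k&=(D+\beta_k)\tilde v_{k-1}+\tfrac12\theta_kI, && k=1,\dots,q.
\end{align*}
The nested drops $\Delta_k=\tilde v_k-v_k$ satisfy equations that do not
contain $u$:
\[
(D+1)\Delta_0=\theta_0I,\qquad
(D+1)\Delta_k=(D+\beta_k)\Delta_{k-1}+\theta_kI .
\]
Define
\[
\pi_0=\theta_0(\lambda+1)^q,\qquad
\pi_k=\frac{\lambda+\beta_k}{\lambda+1}\,\pi_{k-1}+\theta_k(\lambda+1)^q .
\]
By induction, $\pi_k$ is a polynomial of degree $q$ with leading coefficient
$\theta_0+\dots+\theta_k$ and a zero of order exactly $q-k$ at $-1$. We start
from $v_k(0)=u(0)$ and $\Delta_k(0)=\pi_k(D)y(0)$. By uniqueness,
$\Delta_k=\pi_k(D)y$ for all time.

Placing blocks in series adds their polynomials $\pi_q$, so the attainable
polynomials form a convex cone. Letting $\theta_1,\dots,\theta_q\to0$ shows
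that its closure contains $\theta_0\prod_k(\lambda+\beta_k)$. Letting each
$\beta_k$ tend to $0$ or to $\infty$, and rescaling $\theta_0$, shows that the
closure contains $1,\lambda,\dots,\lambda^q$. In finite dimensions a convex
set contains the interior of its closure. Hence every $p\succ0$ is attained.

For the bound, put $e=v_k+\frac12\theta_k(D+1)^qy$. Then
$(D+\beta_k)(v_{k-1}-e)=(1-\beta_k)e$. This bounds the $v_k$ successively, and
$\tilde v_k=v_k+\Delta_k$. Finally, the difference of two solutions with the
same $u$ and $y$ solves a homogeneous triangular system with negative
eigenvalues.
\end{proof}

Between two such sequences we can insert a layer that responds nonlinearly to
the potential at its entry.

\begin{lemma}\label{lem:scalar}
Let $0\prec p_1\prec\dots\prec p_L\prec p$, and let
$\cN_\ell\in C_c^\infty(\R)$ satisfy $|\cN_\ell'|<1$. There is a ladder,
together with linear functions $Y,d_1,\dots,d_L$ of its state, with the
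following property. Each value of $Y(0)$ is attained by an initial state,
depending linearly on $Y(0)$, for which $d_\ell(0)=0$ and the solution
satisfies \eqref{eq:y} and
\begin{equation}\label{eq:scalar}
p(D)y+\sum_\ell d_\ell=U,\qquad
(D+1)d_\ell=\cN_\ell\Big(p_\ell(D)y+\sum_{k<\ell}d_k\Big).
\end{equation}
The state is bounded by a constant times $1+\sup|Y|$, and $\epsilon/C$ is the
leading coefficient of $p$. If the initial state is changed by $\kappa$, then
$d_\ell(0)=O(\kappa)$, and terms that are $O(\kappa)$ in $C^1$ are added to
$U$ and to the arguments of the $\cN_\ell$ in \eqref{eq:scalar}.
\end{lemma}

\begin{proof}
Put $p_{L+1}=p$, and take $\theta>0$ so small that
$p_{\ell+1}-p_\ell-\theta(\lambda+1)^q\succ0$ for every $\ell$. Begin with the
sequence of Lemma~\ref{lem:lin} for $p_1$. For $\ell=1,\dots,L$, append the
layer
\[
(D+1)u_{\rm out}=(D+1)u_{\rm in}+\cN_\ell(u_{\rm in})+\theta I,
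\]
followed by the sequence for $p_{\ell+1}-p_\ell-\theta(\lambda+1)^q$. The new
layer is admissible because $1+\cN_\ell'>0$.

The polynomials $\pi_0,\dots,\pi_q$ of the first block form a basis, since
they vanish to different orders at $-1$. The relations $\Delta_k=\pi_k(D)y$
therefore define $Y$ as a linear function of the state, and \eqref{eq:y} holds
for every solution. Put $d_\ell=u_{\rm out}-u_{\rm in}-\theta(D+1)^qy$, so
that $(D+1)d_\ell=\cN_\ell(u_{\rm in})$. In particular
$|d_\ell|\le\max(|d_\ell(0)|,\|\cN_\ell\|_\infty)$. The remaining assertions
follow by applying Lemma~\ref{lem:lin} to each sequence in turn and adding the
drops. The leading coefficient of $p$ is the sum of the coefficients of $I$ in
all layers, which is $\epsilon/C$.
\end{proof}

\subsection{Nonlinear wave analysis}

We now give $p$ several pairs of almost imaginary roots, and use the
$\cN_\ell$ to control the amplitudes of the corresponding oscillations.

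\begin{proposition}\label{prop:waves}
Let $G:\R\times\R^n\to\R^n$ be smooth, let $M\ge1$ and $R_1,\eta_1>0$, and fix
a compact voltage interval and a H\"older constant for protocols $U$. There is
a ladder with $C\le\eta_1$, smooth readouts $(s,W)\in\R\times\R^n$, and
prepared states that depend smoothly on any prescribed values of $U(0)$ and of
$(s,W)(0)$ in the ball of radius $R_1$, such that the following holds. Suppose
a solution starts within some fixed $\kappa>0$ of a prepared state and
$|(s,W)|\le R_1$ on $[0,T]$. Then its state is bounded independently of $T$
and $U$, and
\begin{equation}\label{eq:normal}
|J-s|\le\eta_1,\qquad \wn{\dot s-M(U+W_1-s)}\le\eta_1,\qquad
\wn{\dot W-G(s,W)}\le\eta_1 .
\end{equation}
\end{proposition}

\begin{proof}
We choose small parameters $\gamma,\alpha,1/S,\epsilon,\kappa$, in this order.
Constants $c$ depend only on the data of the proposition. Constants in $O_*$
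may also depend on everything chosen before $\epsilon$. Since $\kappa$ is
chosen last, the $O(\kappa)$ terms of Lemma~\ref{lem:scalar} can be absorbed
in the $O_*(\epsilon)$ terms below, and we omit them.

\emph{Step 1: the modes.} Let $q=2n+2$ and
\[
P(\lambda)=\lambda(\lambda+1)\prod_{k=1}^n(1+\lambda^2/k^2),\qquad
p=1+\frac{P}{\epsilon M}.
\]
The coefficients of $\lambda,\dots,\lambda^q$ in $P$ are positive, and
$P'(0)=1$. The roots $\mu=0,-1,\pm ik$ are simple. Let
$P_\mu(\lambda)=P(\lambda)/((\lambda-\mu)P'(\mu))$ be the Lagrange
polynomials, and put
\[
y_\mu=P_\mu(D)y,\qquad s=y_0,\qquad A_k=y_{ik}/\alpha,\qquad W_k=\ln|A_k| .
\]
Outside $[e^{-R_1-1},e^{R_1+1}]$ we replace $\ln$ by a smooth nondecreasing
function that is constant near $0$. This makes $W$ smooth everywhere and has
no effect while $|W|\le R_1$. Since $\lambda$ divides $P_{ik}$, each $A_k$ is
a linear function of
\[
\zeta=(Dy,\dots,D^qy)/\alpha ,
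\]
with coefficients independent of $\alpha$ and $\epsilon$. The prepared state
is the one from Lemma~\ref{lem:scalar} with $y_0=s(0)$,
$y_{\pm ik}=\alpha e^{W_k(0)}$, $y_{-1}=0$ and $p(D)y=U(0)$ at $t=0$. These
conditions determine $Y(0)$.

Write $d=\sum d_\ell$ and $\Phi=U-y-d$. The first equation in
\eqref{eq:scalar} reads $P(D)y=\epsilon M\Phi$. Hence
\begin{equation}\label{eq:modes}
(D-\mu)y_\mu=\frac{\epsilon M\Phi}{P'(\mu)},\qquad
y=\sum_\mu y_\mu=s+2\alpha\re\sum_kA_k+y_{-1}.
\end{equation}
Whatever the $\cN_\ell$ are, $|d|\le\sum\|\cN_\ell\|_\infty$, and so
$|\Phi|\le O_*(1)+|y_{-1}|$. For small $\epsilon$ the equation for $y_{-1}$
then gives $y_{-1}=O_*(\epsilon)$ and $\Phi=O_*(1)$. Dividing $\lambda^j$ by
$P$ gives $D^jy=\sum_\mu\mu^jy_\mu+O_*(\epsilon)$ for $j\le q$. Thus
\[
|y-s|\le c\alpha+O_*(\epsilon),\qquad
\zeta_j=2\re\sum_k(ik)^jA_k+O_*(\epsilon).
\]
For $\alpha\le1$ and small $\epsilon$, both $(y,\zeta)$ and $(s,\zeta)$
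therefore lie in a closed ball $\mathcal B$ that depends only on $n$ and
$R_1$.

\emph{Step 2: the nonlinear layers.} Put $Q_k=1+P'(ik)G_k/M$. Regarding $A$
and $W$ as functions of $\zeta$, define
\[
F_1(y,\zeta)=-2\re\sum_k(1+ik)\,Q_k(y,W)A_k,\qquad F_2(\zeta)=-W_1 .
\]
We arrange that
\begin{equation}\label{eq:F}
|(D+1)d-F_2(\zeta)-\alpha F_1(y,\zeta)|\le4\alpha\gamma .
\end{equation}
As $\xi$ ranges over an open set, the $j$th powers of the linear forms
$v\mapsto\xi\cdot v$ span the homogeneous polynomials of degree $j$. By the
Weierstrass theorem, every continuous function on a compact set is thus a
uniform limit of finite sums $\sum_\ell H_\ell(\xi_\ell\cdot v)$, where
$H_\ell\in C_c^\infty(\R)$ and all entries of $\xi_\ell$ are positive. By
rescaling, we can make each entry of $\xi_\ell$ strictly increasing in $\ell$.

First approximate $F_1$ on $\mathcal B$ within $\gamma$ by such a sum, indexed
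by $\ell\le L_1$. Define $p_\ell$ and $\cN_\ell$ by
\[
p_\ell(D)y=\sqrt\alpha\;\xi_\ell\cdot(y,\zeta),\qquad
\cN_\ell(u)=\alpha H_\ell(u/\sqrt\alpha).
\]
For these indices $d_\ell=O(\alpha)$ and $\cN_\ell'=O(\sqrt\alpha)$. The terms
$d_k$ in the arguments in \eqref{eq:scalar} thus cause a total error
$O(\alpha^{3/2})$. Choose $\alpha\le\gamma$ so small that this error is at
most $\alpha\gamma$, that $|\cN_\ell'|<1$, and that $p_\ell(0)<\frac12$.

Next approximate $F_2$ within $\alpha\gamma$ by a sum in the variable $\zeta$
alone, indexed by $L_1<\ell\le L$. Choose increasing numbers
$\vartheta_\ell\in(\frac12,1)$ and put
\[
p_\ell(D)y=\vartheta_\ell\,y+S\,\xi_\ell\cdot\zeta,\qquad
\cN_\ell(u)=H_\ell(u/S).
\]
The bounds on $y$ and the $d_k$ do not depend on $S$, so these terms cause an
error $O(1/S)$. For large $S$ this error is at most $\alpha\gamma$, and also
$|\cN_\ell'|<1$ and $p_{L_1}\prec p_{L_1+1}$. Since $p_L(0)<1$, we have
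$p_L\prec p$ for small $\epsilon$. Lemma~\ref{lem:scalar} therefore applies,
and \eqref{eq:F} holds.

\emph{Step 3: averaging.} Let $d^*=-W_1-2\alpha\re\sum_kQ_k(s,W)A_k$. By
\eqref{eq:modes}, the quantities $Ds$, $DW$ and $DA_k-ikA_k$ are
$O_*(\epsilon)$. Hence
\[
(D+1)d^*=F_2(\zeta)+\alpha F_1(s,\zeta)+O_*(\epsilon).
\]
Since $F_1$ is Lipschitz on $\mathcal B$ and $\alpha\le\gamma$, comparison
with \eqref{eq:F} gives $|(D+1)(d-d^*)|\le c\alpha\gamma+O_*(\epsilon)$.
Integrating this and substituting in $\Phi=U-y-d$ gives
\begin{equation}\label{eq:Phi}
\Phi=U+W_1-s+\frac{2\alpha}{M}\re\sum_lP'(il)\,G_l(s,W)A_l+E,\qquad
|E|\le c\alpha\gamma+O_*(\epsilon+e^{-t/\epsilon}).
\end{equation}
The exact equations for the readouts are
\[
\dot s=M\Phi,\qquad \dot W_k=\re\frac{M\Phi}{\alpha P'(ik)A_k}.
\]
The first gives $\wn{\dot s-M(U+W_1-s)}\le c\alpha+O_*(\epsilon)$.

Insert \eqref{eq:Phi} in the second. The term proportional to $A_k$
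contributes exactly $G_k(s,W)$. Since $|A_k|\ge e^{-R_1}$, the term $E$
contributes at most $c\gamma+O_*(\epsilon)$ in the seminorm $\wn{\cdot}$. The
other terms contain $1/A_k$, or $\bar A_l/A_k$, or $A_l/A_k$ with $l\ne k$.
Each is the real part of $e^{i\omega t/\epsilon}\,\Xi(t)$, where $\omega$ is a
nonzero integer and $\Xi$ is a smooth function of $U$, $s$ and the quantities
$e^{-ilt/\epsilon}A_l$. By \eqref{eq:modes}, $s$ and these quantities have
time derivatives $O_*(1)$. So $\Xi$ is bounded and H\"older-$\frac12$ with
constants $O_*(1)$. A shift of $t$ by $\pi\epsilon/|\omega|$ reverses the sign
of the exponential. Averaging the shifted and unshifted integrals gives
$\wn{e^{i\omega t/\epsilon}\Xi}=O_*(\sqrt\epsilon)$. Therefore
\[
\wn{\dot W-G(s,W)}\le c\gamma+O_*(\sqrt\epsilon).
\]

\emph{Step 4: the current.} Polynomial division gives
\[
(\lambda+1)^{q+1}=(c_1\lambda+c_2)P+\sum_\mu(\mu+1)^{q+1}P_\mu ,
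\]
where $1/c_1$ is the leading coefficient of $P$. Thus
\[
I=\sum_\mu(\mu+1)^{q+1}y_\mu+\epsilon M(c_1D+c_2)\Phi .
\]
We have $D\Phi=\epsilon\dot U-Dy-Dd=\epsilon\dot U+O_*(1)$, and
Lemma~\ref{lem:scalar} gives $C=\epsilon^2Mc_1$. Hence
$|J-s|\le c\alpha+O_*(\epsilon)$. Small $\gamma$ and small $\epsilon$ now give
\eqref{eq:normal} and $C\le\eta_1$. The state is bounded because $Y$ is.
\end{proof}

\subsection{Gating variables and the applied potential}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: a ladder with the given kinetics.} Consider protocols $U$ with
values in $[V_--1,V_++1]$ and H\"older constant $\Lambda+1$. Choose
$\hat f,\hat g\in C_c^\infty$ that equal $f(v,w)$ and $g(v,w)-v$ for $v$ in
this interval and $|w|\le R$. Apply Proposition~\ref{prop:waves} with $n=m+1$,
$W=(W_1,w)$ and
\[
G=\big(M'(\hat g(v,w)-W_1),\ \hat f(v,w)\big),\qquad v=s-W_1,
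\]
where $M'\ge1$. Prepare the state with $w=w^0$, $v=U(0)$ and
$W_1=\hat g(U(0),w^0)$. Take $\eta_1\le1$, and take $\kappa$ so small that the
initial readouts are perturbed by at most $\eta_1$.

By \eqref{eq:normal} and \eqref{eq:filter}, first $W_1$ and then $s$ are
bounded independently of $M$, $M'$ and $R_1$. Fix $R_1$ larger than the sum of
$R$ and these bounds. By continuity, $|(s,W)|<R_1$ for as long as $|w|\le R$.

We have $\dot v=M(U-v)-M'(\hat g-W_1)+e$ with $\wn e\le2\eta_1$. The tracking
estimate \eqref{eq:track} gives
\[
|v-U|\le c\,(M^{-1/2}+M'/M+\eta_1),
\]
where $c$ is now independent of $M$, $M'$ and $\eta_1$. The function
$\hat g(U,w)$ changes by at most $c(|t-t'|^{1/2}+\eta_1)$ between times $t'$
and $t$. A second use of \eqref{eq:track} gives
\[
|W_1-\hat g(U,w)|\le c\,\big(M'^{-1/2}+\sup|v-U|+\eta_1\big).
\]
Recall that $|J-v-W_1|\le\eta_1$ and $U+\hat g(U,w)=g(U,w)$. Taking $M'$
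large, then $M$ large, then $\eta_1$ small, we obtain $C\le\eta$ and
\begin{equation}\label{eq:inner}
|J-g(U,w)|\le\eta/2,\qquad \wn{\dot w-f(U,w)}\le\eta/2 .
\end{equation}

\emph{Step 2: making the internal potentials small.} Let this ladder have
$N-1$ layers. Divide all its potentials by $\Gamma>1$, chosen so large that
they are bounded by $V_-/(4N)$. The result is again a ladder, with the same
current and with thicknesses $h_j/\Gamma$. Append one layer, with entry
potential $U/\Gamma$ and exit potential $V$:
\[
\dot V+\Omega V=\frac{d}{dt}\Big(\frac U\Gamma\Big)
+\Omega\Gamma\,\frac U\Gamma+hI,\qquad h=\frac{1-1/\Gamma}{C}.
\]
The total capacitance is again $C$. Now $V$ is the prescribed protocol. With
$J$ still denoting $I-C\dot U$, the difference $\varrho=U-V$ satisfies
\[
\dot\varrho=-\Omega\varrho-hJ ,
\]
and the new conduction current is $I-C\dot V=J+C\dot\varrho$. We prepare the
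state as in Step 1, with $U(0)$ chosen so that $\Omega\varrho(0)+hJ(0)=0$. For
large $\Omega$ the contraction principle gives such a $U(0)$, depending
smoothly on $(V^0,w^0)$.

While $U$ is a protocol in the sense of Step 1, we have $|J|\le J_*$ with
$J_*$ independent of $\Omega$. Hence $|\varrho|\le hJ_*/\Omega$ and
$|\dot\varrho|\le2hJ_*$, and the H\"older-$\frac12$ constant of $\varrho$ is
at most $2hJ_*\Omega^{-1/2}$. For large $\Omega$ this strictly improves both
conditions on $U$, so by continuity they hold on all of $[0,T]$.

The current $J$ is a smooth function of $U$ and of variables that are bounded
together with their time derivatives. It is therefore H\"older-$\frac12$,
uniformly in $\Omega$. Extending $J$ by $J(0)$ to negative times, we find
\[
\dot\varrho(t)=h\int_0^\infty\Omega e^{-\Omega\tau}
\big(J(t-\tau)-J(t)\big)\,d\tau=O(\Omega^{-1/2}).
\]
A perturbation of the initial state adds $O(\kappa)$ to the bounds on
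$\varrho$ and $\dot\varrho$, and we decrease $\kappa$ after fixing $\Omega$.
By \eqref{eq:inner}, the new ladder satisfies \eqref{eq:main} with $I_0=0$.

\emph{Step 3: the conductivities.} Let $u_j$ now denote the potentials of the
new ladder. Put $\phi_j=u_j+jV_-/N$ for $j<N$ and $\phi_N=V$. For $j<N$ let
$\mathcal I_j$ be the closed interval of radius $V_-/(3N)$ about $jV_-/N$, and
let $\mathcal I_N=[V_-,V_+]$. These intervals are disjoint and are arranged in
increasing order. Define
\[
K_j(\phi_{j-1})=b_j(u_{j-1})\ \text{ on }\mathcal I_{j-1},\qquad
K_j(\phi_j)=a_j(u_j)+h_jI_0\ \text{ on }\mathcal I_j .
\]
For large $I_0$, all values on $\mathcal I_j$ exceed all values on
$\mathcal I_{j-1}$. Then $K_j$ extends to a smooth function whose derivative
is positive everywhere and constant for large $|\phi|$. This defines a stack.
While each $\phi_j$ lies in $\mathcal I_j$, Eq.~\eqref{eq:stack} with current
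$I+I_0$ is identical to Eq.~\eqref{eq:ladder}. The bound $|u_j|\le V_-/(4N)$
for $j<N$ prevents any $\phi_j$ from leaving $\mathcal I_j$ while $|w|\le R$.
\end{proof}

\subsection{Action potentials and the cable limit}

We return to the boundary conditions of Ref.~\cite{GF}, with $\phi=0$ on the
inner wall and $\phi=1$ on the outer wall. The walls are the only source of
energy, and they supply the bias current. Our target is the cable system
\begin{equation}\label{eq:HH}
V_t=V_{ZZ}-g(V,w),\qquad w_t=f(V,w),
\end{equation}
with arbitrary smooth $f$ and $g$. Let $\mathcal S_t$ be its local semiflow on
the space $BUC$ of bounded uniformly continuous functions, with the supremum
norm. An affine change of voltage puts any bounded voltage range inside
$(0,1)$. We therefore work in a box
$\mathcal K=[V_-,V_+]\times\{|w|\le R\}$ with $0<V_-<V_+<1$.

The membrane has three parts, listed from the inner wall outward.
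\begin{enumerate}
\item The stack of Theorem~\ref{th:main} for the functions $f$ and $g-V$, with
tolerance $\eta_0\le\frac12$.
\item A \emph{core} of thickness $1$ in $x$, with constant conductivity
$\Sigma_c=\nu^{-2}/\int_{\rm core}\rho\,dx$.
\item A \emph{feed layer} of thickness $1/(1-C)$ and conductivity
$K_f'(\phi)$, where $(1-C)(K_f(1)-K_f(V))=I_0-V$ on $[V_-,V_+]$. Such an
increasing $K_f$ exists because $V_+<1<I_0$.
\end{enumerate}
The whole membrane is again a stack. Put $Z=\nu z$. In the limit $\nu\to0$ the
core has one potential $V(Z,t)$. The inner stack obeys \eqref{eq:stack} at
each $Z$, and charge conservation in the core reads
\begin{equation}\label{eq:LW}
V_{ZZ}=I-I_f,\qquad I=CV_t+J,\qquad
I_f=(1-C)\big(K_f(1)-K_f(V)-V_t\big).
\end{equation}
We call \eqref{eq:stack} and \eqref{eq:LW} the \emph{long wave system}. The
limit is justified in the Appendix. For $V\in[V_-,V_+]$, Eq.~\eqref{eq:LW} is
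\[
V_t=V_{ZZ}-(J-I_0+V).
\]

In the variables $V$ and $\phi_j-Cx_jV$, the long wave system is a heat
equation coupled to ordinary differential equations, with a smooth, globally
Lipschitz nonlinearity. It has global solutions in $BUC$. These are $C^1$ in
time if $V(\cdot,0)$ has two derivatives in $BUC$. We call such data
\emph{$B$-admissible} if $|V_Z(\cdot,0)|\le B$ and the inner stack is within
$\kappa$ of a prepared state at each $Z$. Write
$\bm u=(V,\mathcal W(\bm\phi))$.

\begin{lemma}\label{lem:shadow}
Given $\mathcal K$ and $B$, the constant $\Lambda$ can be fixed so that the
following holds for all $B$-admissible data. Let $0\le\tau\le T$. If $\bm u$
has values in $\mathcal K$ up to time $t+\tau$, and
$\mathcal S_{\tau'}\bm u(t)$ has values in $\mathcal K$ for $\tau'\le\tau$,
then
\[
\|\bm u(t+\tau)-\mathcal S_\tau\bm u(t)\|\le c_T\eta_0 .
\]
The constant $c_T$ depends only on $T$, $f$, $g$ and $\mathcal K$.
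\end{lemma}

\begin{proof}
Let $g_*=1+\max_{\mathcal K}|g|$. Suppose $0\le V\le1$ and
$|V_t-V_{ZZ}|\le g_*$. Duhamel's formula for $\partial_t-\partial_Z^2+1$ gives
$|V_Z|\le B+c(g_*+1)$. The heat kernel then gives
$|V(Z,t)-V(Z,t')|\le\Lambda_0|t-t'|^{1/2}$, where $\Lambda_0$ depends only on
$B$ and $g_*$. Take $\Lambda=\Lambda_0+1$. While every $V(Z,\cdot)$ is a
protocol, Theorem~\ref{th:main} gives
\[
|V_t-V_{ZZ}+g(\bm u)|\le\eta_0,\qquad \wn{w_t-f(\bm u)}\le\eta_0
\]
at each $Z$. The H\"older constant is then at most $\Lambda_0$. It depends
continuously on the final time because $V$ is $C^1$ into $BUC$, so it never
reaches $\Lambda$. Hence $\bm u$ satisfies the integral form of \eqref{eq:HH}
on $[t,t+\tau]$ with errors at most $(1+T)\eta_0$. Gronwall's inequality
finishes the proof.
\end{proof}

\begin{theorem}\label{th:field}
Fix a compact set $\mathcal K_0\subset(0,1)\times\R^m$, a spatial period, and
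$B,T,\eta>0$. There are a stack and a number $\nu>0$ with the following
property. Let $(V^*,w^*)$ be any solution of \eqref{eq:HH} on $[0,T]$ with
that period, with values in $\mathcal K_0$, and with initial $C^3$ norm at
most $B$. Then Eq.~\eqref{eq:field}, with wall potentials $0$ and $1$, has an
axisymmetric solution whose mean $\bar\phi$ over the cross section of the core
satisfies
\[
|\bar\phi(z,t)-V^*(\nu z,t)|\le\eta\qquad\text{for all }z\text{ and }0\le t\le T.
\]
\end{theorem}

\begin{proof}
Choose $\mathcal K$ with $\mathcal K_0$ in its interior. Start the long wave
system from $\Pi(V^*(Z,0),w^*(Z,0))$. For small $\eta_0$,
Lemma~\ref{lem:shadow} shows that $\bm u$ cannot leave $\mathcal K$ before
time $T$ and that $|V-V^*|\le\eta/2$. Now fix the inner stack. By the estimate
\eqref{eq:conv} in the Appendix, $|\bar\phi-V|\le\eta/2$ for small $\nu$.
\end{proof}

One conductivity serves the whole family of solutions. Any threshold response,
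refractory behavior or collision of pulses that occurs in this family is thus
reproduced within $\eta$.

For all time we need stability of the target. Call $\mathcal A\subset BUC$
\emph{exponentially stable} if there are $c_0\ge1$ and $\lambda_0,\delta_0>0$
such that $\dist(\bm u,\mathcal A)\le\delta_0$ implies
\[
\dist(\mathcal S_t\bm u,\mathcal A)\le c_0e^{-\lambda_0t}\dist(\bm u,\mathcal A)
\qquad\text{for all }t\ge0 .
\]

\begin{theorem}\label{th:stable}
Let $\mathcal A$ be exponentially stable, with values in a compact subset of
$(0,1)\times\R^m$. There are $\delta,c',\lambda'>0$ such that, for any
$B,T,\eta>0$, some membrane has the following property. Every solution of its
long wave system on the infinite axon, with $B$-admissible data and
$\dist(\bm u(0),\mathcal A)\le\delta$, satisfies
\[
\dist(\bm u(t),\mathcal A)\le c'e^{-\lambda't}\dist(\bm u(0),\mathcal A)+\eta,
\qquad \|\bm u(t+\tau)-\mathcal S_\tau\bm u(t)\|\le\eta
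\]
for all $t\ge0$ and $0\le\tau\le T$.

The same holds for $Z$-independent data if $\mathcal A$ is exponentially
stable for the $Z$-independent form of \eqref{eq:HH}. In that case the core
may be omitted, and the statement concerns exact solutions of
Eq.~\eqref{eq:field}.
\end{theorem}

\begin{proof}
Choose $\delta$ and $\mathcal K$ so that $(c_0+1)\delta\le\delta_0$ and the
$(c_0+1)^2\delta$-neighborhood of the values of $\mathcal A$ lies in
$\mathcal K$. Choose $T_0$ with $c_0e^{-\lambda_0T_0}\le\frac12$. Let $c$ be
the constant of Lemma~\ref{lem:shadow} for $\max(T,T_0)$, and take
$c\eta_0\le\delta/2$. Put $e_k=\dist(\bm u(kT_0),\mathcal A)$. Suppose that
$e_k\le\delta$ and that $\bm u$ has stayed in $\mathcal K$ up to time $kT_0$.
On the next interval of length $T_0$ the lemma gives
\[
\dist(\bm u,\mathcal A)\le c_0e_k+c\eta_0\le(c_0+1)\delta ,
\]
so $\bm u$ cannot leave $\mathcal K$. It also gives
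$e_{k+1}\le e_k/2+c\eta_0\le\delta$. By induction,
$e_k\le2^{-k}e_0+2c\eta_0$. For small $\eta_0$ this proves the first
inequality, with $c'=2c_0$ and $\lambda'=(\ln2)/T_0$. Every
$\mathcal S_\tau\bm u(t)$ has values in $\mathcal K$, so the lemma also gives
the second. The argument for $Z$-independent data is identical. For such data
Eq.~\eqref{eq:LW} is $I=I_f$, which is the exact interface condition when the
core is absent.
\end{proof}

The fast FitzHugh--Nagumo pulse with slow recovery is exponentially stable up
to translation in the supremum norm \cite{Jones,Yanagida,Evans}.
Theorem~\ref{th:stable} therefore applies to the set of all translates of this
pulse and of its mirror image. In the long wave limit, one isotropic membrane
conducts these pulses in either direction for all time. For the squid axon
parameters of Ref.~\cite{HH}, Corollary~\ref{cor:HH} and
Theorem~\ref{th:field} need no further hypothesis, while
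Theorem~\ref{th:stable} assumes stability of the pulse. Its last assertion
covers every hyperbolic stable cycle of a conductance-based model, whether the
cycle describes repetitive firing or bursting.

\subsection{Limits of the Ohmic description}

\begin{theorem}\label{th:limits}
(i) Let the whole membrane have one conductivity tensor $\bm\Sigma(\phi)$, as
in Ref.~\cite{GF}, not necessarily symmetric or positive. Let the wall
potentials be $0$ and $V(t)$. For every smooth axisymmetric $z$-periodic
solution, the total radial current averaged over $z$ is
\[
\frac1X\Big(\dot V+\int_0^V\Sigma_{rr}(v)\,dv\Big).
\]
(ii) Every stack has a strictly increasing function $\mathcal V$ such that,
for $z$-independent solutions, $I(t)\to I_\infty$ implies
$V(t)\to\mathcal V(I_\infty)$.
\end{theorem}

\begin{proof}
(i) Let $K'=\Sigma_{rr}$, and let brackets denote the average over $z$. The
term $\Sigma_{rz}(\phi)\phi_z$ is a $z$-derivative and has average zero. So
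the mean current is $\partial_x\langle\phi_t+K(\phi)\rangle$. By the averaged
field equation it does not depend on $x$. Integration over $[0,X]$ gives the
formula.

(ii) Suppose $\phi_{j-1}\to\phi_{j-1}^\infty$, which is true for $j=1$. The
drop $\Delta=\phi_j-\phi_{j-1}$ obeys
\[
\dot\Delta=h_jI-K_j(\phi_{j-1}+\Delta)+K_j(\phi_{j-1}).
\]
The right side has $\Delta$-derivative at most $-\min K_j'<0$, and it
converges uniformly in $\Delta$ as $t\to\infty$. Hence
$\phi_j\to\phi_j^\infty=K_j^{-1}\big(K_j(\phi_{j-1}^\infty)+h_jI_\infty\big)$.
By induction this limit is strictly increasing in $I_\infty$.
\end{proof}

By (i), the mean conduction current of a homogeneous membrane is a function of
the present voltage, whatever waves the membrane carries. Such a membrane
shows neither delayed activation nor inactivation.

By (ii), sustained oscillation is necessary. The steady HH sodium current
decreases over a range of voltages, so it takes values $j_1>j_2$ at two
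holding voltages $V_1<V_2$. Suppose a stack imitates it at both voltages, up
to a common constant, with error less than $(j_1-j_2)/2$. If both clamp
currents converged, their limits would contradict the monotonicity of
$\mathcal V$. So at least one of them never settles. In particular,
Corollary~\ref{cor:HH} is false with $\eta=0$.

\section{Conclusion}

Once a potential-dependent conductivity is allowed to vary across the
membrane, the charge continuity equation approximates every smooth
finite-dimensional gating model, up to a constant bias, on bounded ranges of
states and for protocols with a given H\"older bound. The mechanism is close
to the one Galinsky and Frank suggested. Nearly undamped modes inside the
membrane store the history of the voltage, and their slow interaction appears
at the terminals as gating. The asymmetric tensor of Ref.~\cite{GF} is not
needed for this, but inhomogeneity is.

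The same result limits what a successful fit can show. A layered Ohmic medium
is as adjustable as the gating models it was meant to replace. Macroscopic
clamp currents, measured with finite accuracy and with the baseline
subtracted, cannot by themselves separate the two descriptions. Evidence of
another kind, such as single-channel recording \cite{NS}, is needed.

We do not claim that real membranes work this way. The construction gives no
useful bound on the number of layers or on the bias current, and the internal
oscillations must be present initially. It also relies on the assumption of
Ref.~\cite{GF} that the conductivity depends on the potential itself. We have
not shown that the pulses of Theorem~\ref{th:stable} persist for all time at a
fixed $\nu>0$.

\appendix*
\section{}

\subsection{Filter estimates}

Let $\dot u=-k(t)u+e$ with $k\ge k_0>0$. Then
\begin{equation}\label{eq:filter}
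|u(t)|\le|u(0)|+(1+1/k_0)\wn e .
\end{equation}
To see this, put $\omega(t')=\exp(-\int_{t'}^tk)$ and $E(t')=\int_{t'}^te$, so
that $|E(t')|\le(1+t-t')\wn e$. Two integrations by parts give
\[
\Big|\int_0^t\omega e\Big|=\Big|\omega(0)E(0)+\int_0^t\omega'E\Big|
\le\Big(1+\int_0^t\omega\Big)\wn e\le(1+1/k_0)\wn e .
\]

Next let $\dot u=M(H-u)+b+e$, where $M\ge1$ and
$|H(t)-H(t')|\le\Lambda|t-t'|^{1/2}+\delta$. Then
\begin{equation}\label{eq:track}
|u-H|\le|u(0)-H(0)|+\Lambda M^{-1/2}+\delta+M^{-1}\sup|b|+2\wn e .
\end{equation}
Indeed, extend $H$ by $H(0)$ to negative times. The solution with $b=e=0$ and
$u(0)=H(0)$ is $\int_0^\infty Me^{-M\tau}H(t-\tau)\,d\tau$, which is within
$\Lambda M^{-1/2}+\delta$ of $H(t)$. The other terms follow from linearity and
\eqref{eq:filter}.

\subsection{Convergence to the long wave system}

Fix the inner stack, the feed layer, the period and $T$. Consider periodic
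solutions of the long wave system whose initial data are bounded in $C^3$.
Constants below depend on these choices but not on $\nu\le1$. The nonlinearity
has bounded derivatives of all orders, so the $C^3$ norms stay bounded on
$[0,T]$. Hence $I$, $I_f$ and the $\partial_t\phi_j$ are bounded in $C^1$ as
functions of $Z$.

Define $\psi(x,Z,t)$ to be $V$ in the core. In any other layer, let $\psi$ be
affine in $x$ at $t=0$, and let $\psi_t+K_j(\psi)$ be the affine interpolant
of its interface values. This is a scalar differential equation at each
$(x,Z)$. It shows that $\psi_x$, $\psi_Z$ and $\psi_{Zt}$ are bounded. The
quantity $\psi_{xt}+\Sigma\psi_x$ equals $I$ in the inner stack, $0$ in the
core, and $I_f$ in the feed layer.

For periodic $\chi\in H^1$ vanishing on the walls, the residual of $\psi$ in
the weak form of \eqref{eq:xz} is
\[
\mathcal R(\chi)=\iint(\psi_{xt}+\Sigma\psi_x)\chi_x
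+\nu^2\rho\,(\psi_{Zt}+\Sigma\psi_Z)\chi_Z\;dx\,dZ .
\]
Let $\bar\chi$ be the $\rho$-weighted mean of $\chi$ over the core. This is
the mean over the cross section, since $\rho\,dx$ is proportional to $r\,dr$.
Let $\chi_-$ and $\chi_+$ be the traces on the inner and outer faces of the
core. By the choice of $\Sigma_c$ and by \eqref{eq:LW}, axial conduction in
the core contributes $\int V_Z\bar\chi_Z\,dZ=\int(I_f-I)\bar\chi\,dZ$. With
$L^2$ norms, it follows that
\[
\mathcal R(\chi)=\int\big(I(\chi_--\bar\chi)-I_f(\chi_+-\bar\chi)\big)\,dZ
+O(\nu^2\|\chi_Z\|),
\]
and therefore $|\mathcal R(\chi)|\le c\|\chi_x\|_{\rm core}+c\nu^2\|\chi_Z\|$.

Let $\phi$ be the exact solution with $\phi=\psi$ at $t=0$. Put $e=\phi-\psi$
and $\mathcal E=\iint(e_x^2+\nu^2\rho\,e_Z^2)$. The difference
$\Sigma(x,\phi)-\Sigma(x,\psi)$ vanishes in the core and is at most $c|e|$ in
absolute value elsewhere. Also $\|e\|\le c\|e_x\|$. Subtracting the two weak
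forms and testing with $e$ gives
\[
\tfrac12\dot{\mathcal E}+\Sigma_c\|e_x\|_{\rm core}^2
\le c\,\mathcal E+c\|e_x\|_{\rm core}+c\nu^2\|e_Z\| .
\]
Since $1/\Sigma_c\le c\nu^2$, Young's inequality gives
$\dot{\mathcal E}\le c\,\mathcal E+c\nu^2$. Thus $\mathcal E\le c\nu^2$ on
$[0,T]$, and so $\|\bar e\|\le c\nu$ and $\|\bar e_Z\|\le c$. The inequality
$\|\bar e\|_\infty^2\le c\|\bar e\|(\|\bar e\|+\|\bar e_Z\|)$ now gives
\begin{equation}\label{eq:conv}
\sup_{Z,\;0\le t\le T}|\bar\phi-V|\le c\sqrt\nu .
\end{equation}

\begin{thebibliography}{99}

\bibitem{HH} A.~L. Hodgkin and A.~F. Huxley, A quantitative description of
membrane current and its application to conduction and excitation in nerve,
J. Physiol. \textbf{117}, 500 (1952).

\bibitem{GF} V.~L. Galinsky and L.~R. Frank, The nature of the action
potential, arXiv:2401.18051 (2024).

\bibitem{GF20} V.~L. Galinsky and L.~R. Frank, Universal theory of brain
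waves: from linear loops to nonlinear synchronized spiking and collective
brain rhythms, Phys. Rev. Research \textbf{2}, 023061 (2020).

\bibitem{Robin} P. Robin, N. Kavokine, and L. Bocquet, Modeling of emergent
memory and voltage spiking in ionic transport through angstrom-scale slits,
Science \textbf{373}, 687 (2021); arXiv:2105.07904.

\bibitem{Kamsma} T.~M. Kamsma, W.~Q. Boon, T. ter Rele, C. Spitoni, and R. van
Roij, Iontronic neuromorphic signaling with conical microfluidic memristors,
Phys. Rev. Lett. \textbf{130}, 268401 (2023); arXiv:2301.06158.

\bibitem{BC} S. Boyd and L.~O. Chua, Fading memory and the problem of
approximating nonlinear operators with Volterra series, IEEE Trans. Circuits
Syst. \textbf{32}, 1150 (1985).

\bibitem{FN} K. Funahashi and Y. Nakamura, Approximation of dynamical systems
by continuous time recurrent neural networks, Neural Networks \textbf{6}, 801
(1993).

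\bibitem{FP} B. Fiedler and P. Pol\'a\v{c}ik, Complicated dynamics of scalar
reaction diffusion equations with a nonlocal term, Proc. Roy. Soc. Edinburgh A
\textbf{115}, 167 (1990).

\bibitem{Pol} P. Pol\'a\v{c}ik, High-dimensional $\omega$-limit sets and chaos
in scalar parabolic equations, J. Differential Equations \textbf{119}, 24
(1995).

\bibitem{Tao} T. Tao, On the universality of potential well dynamics, Dyn.
Partial Differ. Equ. \textbf{14}, 219 (2017).

\bibitem{Pinkus} A. Pinkus, \emph{Ridge Functions} (Cambridge University
Press, 2015).

\bibitem{BM} N.~N. Bogoliubov and Y.~A. Mitropolsky, \emph{Asymptotic Methods
in the Theory of Non-Linear Oscillations} (Gordon and Breach, 1961).

\bibitem{FG} A. Fialkow and I. Gerst, The transfer function of general two
terminal-pair RC networks, Quart. Appl. Math. \textbf{10}, 113 (1952).

\bibitem{Jones} C.~K.~R.~T. Jones, Stability of the travelling wave solution
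of the FitzHugh--Nagumo system, Trans. Amer. Math. Soc. \textbf{286}, 431
(1984).

\bibitem{Yanagida} E. Yanagida, Stability of fast travelling pulse solutions
of the FitzHugh--Nagumo equations, J. Math. Biol. \textbf{22}, 81 (1985).

\bibitem{Evans} J.~W. Evans, Nerve axon equations I: Linear approximations,
Indiana Univ. Math. J. \textbf{21}, 877 (1972).

\bibitem{NS} E. Neher and B. Sakmann, Single-channel currents recorded from
membrane of denervated frog muscle fibres, Nature \textbf{260}, 799 (1976).

\end{thebibliography}

\end{document}
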